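\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rough}{\mathrm{Rough}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{statement}{Statement}
\allowdisplaybreaks

\begin{document}

\begin{center}
\bf\large High confidence at no leading-order cost\\ in stochastic optimization with an inexact oracle
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

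\begin{abstract}
We study composite convex minimization over a set of Euclidean diameter $R$ with a stochastic $(\delta,L)$-oracle. Known dimension-free bounds for accuracy $\eps$ and confidence $1-\beta$ contain the term $\sigma^2R^2\ln(1/\beta)/\eps^2$. We give a method whose leading term is $O(\sigma^2R^2/\eps^2)$, with no dependence on $\beta$. Calls for values and for gradients are both counted. The oracle error $\delta$ may be as large as $\eps$ divided by a polylogarithmic factor, far above the level at which finite differences recover derivatives. Lower bounds show that the leading term is optimal, that a restriction of this kind on $\delta$ is necessary, and that the result fails for the $\ell_1$-norm.
\end{abstract}

\textbf{Keywords} Stochastic optimization, Inexact oracle, Large deviations, Composite optimization, Lower bounds

\textbf{UDC} 519.85

\section{Introduction}

We present a stochastic method in which the confidence level does not enter the leading term of the oracle complexity. Our starting point is the theorem of Tyurin \cite{tyurin}. The oracle there returns a function value with error at most $\delta$ and an inexact gradient with sub-Gaussian noise of level $\sigma$. If $\delta\le\eps^{3/2}/(6\sqrt{3L}R)$, a mini-batch similar triangles method reaches accuracy $4\eps$ with probability $1-3\beta$ in $N=O(\sqrt{LR^2/\eps})$ steps. In the Euclidean case, up to a line-search factor, it makes
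\begin{equation}\label{old}
O\left(\sqrt{\frac{LR^2}{\eps}}+\frac{\sigma^2R^2}{\eps^2}\ln\frac N\beta\right)
\end{equation}
oracle calls. Related large deviation bounds appear in \cite{lan,dg}, and \cite{dg} allows larger $\delta$. Later methods need less knowledge of the parameters \cite{rjs,udog,jilan}. However, every dimension-free high-probability bound that we know for this oracle multiplies $\sigma^2R^2/\eps^2$ by at least $\ln(1/\beta)$. This factor is necessary for methods that see only gradients (see, e.g., \cite{ch}), and the refinements in \cite{liu,zhang} reduce it only when the noise is small in each fixed direction. Function values have been used to choose steps or to select among runs \cite{tyurin,jsx,ak}, which leaves the factor in place.

We remove it for the same oracle in the Euclidean norm. Put
\begin{equation}\label{ell}
\ell=7+\ln\frac{1+LR^2/\eps}{\beta},\qquad N_\delta=1+\sqrt{\frac{LR^2}{\eps}}+\frac{LR^2\delta}{\eps^2}.
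\end{equation}
The quantity $N_\delta$ is the usual complexity bound without noise \cite{dgn,dg}. Theorem \ref{main} shows that if $\delta\le c\eps/\ell^{25}$, then
\begin{equation}\label{new}
O\left(\frac{\sigma^2R^2}{\eps^2}+\ell^{29}N_\delta\right)
\end{equation}
calls suffice. For small $\eps$ this condition on $\delta$ is weaker than that of \cite{tyurin}, and \eqref{new} is smaller than \eqref{old} by a factor of order $\ln(N/\beta)$. At the value of $\delta$ allowed in \cite{tyurin}, a budget of $O(\sigma^2R^2/\eps^2)$ calls gives failure probability $\exp(-c(LR^2/\eps)^{1/50})$. With gradients alone, such a budget gives only a constant failure probability.

The difficulty is that the values are inexact. They determine a derivative only up to about $\sqrt{L\delta}$, which for $\delta\sim\eps^{3/2}$ is much larger than the required $\eps/R$. We therefore measure slopes only along chords of a low sublevel set, and only after averaging over a trajectory. We then show that a few such chords account for almost all the noise in the direction of the minimizer.

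Several ingredients come from earlier work. The inner loop is a similar triangles method \cite{gn}, slowed down in the spirit of intermediate methods \cite{dg}. The outer loop is a proximal extragradient scheme as in \cite{ss}. Correcting a gradient estimate by linear measurements is the sketch-and-project idea used in \cite{sega}. Near-linearity of a convex function around a random point was used for differentiation in \cite{lsv}. Our choice of chords resembles the greedy reduced basis method \cite{binev}.

\section{Similar triangles method with anchor points for a stochastic $(\delta,L)$-oracle}

We begin with the problem. Unless stated otherwise, $\norm\cdot$ is the Euclidean norm on $\R^n$. We assume that
\begin{enumerate}
\item $Q\subset\R^n$ is closed and convex, with diameter at most $R$;
\item $f$ and $h$ are convex and continuous on $Q$, and $h$ is known.
\end{enumerate}
The problem is
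\[
F(x)=f(x)+h(x)\to\min_{x\in Q},
\]
and $x_*$ denotes a solution. Access to $f$ is through the oracle of \cite{tyurin}.

\begin{definition}\label{oracle}
At a point $y\in Q$, a stochastic $(\delta,L)$-oracle returns a number $f_\delta(y)$ and a vector $\nabla f_\delta(y;\xi)$, with a fresh independent $\xi$ at each call. The mean $\nabla f_\delta(y)$ of this vector and the affine function $l_y(x)=f_\delta(y)+\ip{\nabla f_\delta(y)}{x-y}$ satisfy
\begin{gather}
0\le f(x)-l_y(x)\le\frac L2\norm{x-y}^2+\delta\quad\text{for all }x\in Q,\label{model}\\
\E\exp\left(\norm{\nabla f_\delta(y;\xi)-\nabla f_\delta(y)}^2/\sigma^2\right)\le e,\qquad\sigma>0.\label{tail}
\end{gather}
\end{definition}

In particular, $0\le f-f_\delta\le\delta$ on $Q$. Every request counts as one call, even if only the value is used. All requests are made inside $Q$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

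To see the limits of finite differences, take $f(x)=Lx^2/4$ on the line and let $l_y$ be its tangent at $y\pm\sqrt{2\delta/L}$. Both signs satisfy \eqref{model} and give the same $f_\delta$, but their slopes differ by $\sqrt{2L\delta}$.

We use two known results. Call a random vector $\zeta$ \emph{$\nu$-light} if $\E\zeta=0$ and $\E\exp(\norm\zeta^2/\nu^2)\le e$.

\begin{statement}\label{conc}
The average of $m$ vectors, each $\sigma$-light conditionally on the past, is $5\sigma/\sqrt m$-light. If $\zeta$ is $\nu$-light, then $\E\exp\ip\zeta v\le\exp(\nu^2\norm v^2)$ for every $v$.
\end{statement}

\begin{proof}
Let $X$ be the norm of the sum divided by $\sigma\sqrt m$. By \cite[Theorem 2.1]{jn}, $\P(X\ge\sqrt2(1+\Omega))\le e^{-\Omega^2/3}$ for all $\Omega\ge0$. So $X^2$ is stochastically dominated by $4+12Z$ with $Z$ standard exponential, and $\E e^{X^2/25}\le\frac{25}{13}e^{4/25}<e$. For the second claim, use $e^x\le x+e^{x^2}$ if $\nu\norm v\le1$, and $2\ip\zeta v\le\nu^2\norm v^2+\norm\zeta^2/\nu^2$ otherwise. In both cases Jensen's inequality finishes the proof.
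\end{proof}

\begin{statement}[Dvurechensky and Gasnikov \cite{dg}]\label{sigm}
For $p\in[1,2]$, $k\ge2$ and $\Omega\ge1$, the stochastic intermediate gradient method makes $O(k)$ calls and returns $x\in Q$ such that, with probability at least $1-3e^{-\Omega}$,
\[
F(x)-F(x_*)\le C_0\left(\frac{LR^2}{k^p}+k^{p-1}\delta+\frac{\Omega\sigma R}{\sqrt k}\right),
\]
where $C_0$ is an absolute constant.
\end{statement}

Choosing $k^{p-1}=\min\{k,a/(3C_0\delta)\}$, we see that any accuracy $a\ge3C_0\delta$ costs
\begin{equation}\label{roughcost}
O\left(1+\sqrt{LR^2/a}+LR^2\delta/a^2+\Omega^2\sigma^2R^2/a^2\right)
\end{equation}
calls. We will need this only for $a$ much larger than $\eps$.

The first lemma bounds the noise along an unknown vector $v$ through the correlation of $v$ with an observable direction.

\begin{lemma}\label{onestep}
Let $\zeta,\zeta',\zeta''$ be independent, identically distributed and $\nu$-light. Let $d$ be the unit vector along $\zeta'-\zeta''$, with $d=0$ if $\zeta'=\zeta''$. For $T\ge1$ put $B=2\nu\sqrt{2+\ln T}$. Then for every $v$ with $\norm v\le1$,
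\[
\E\exp\left(\ip\zeta v/B-\ip dv^2\right)\le e^{1/T}.
\]
\end{lemma}

\begin{proof}
Put $w=\zeta'-\zeta''$, $Z=\norm w^2/(4\nu^2)$, $\Lambda=2+\ln T$ and $q=\E\ip dv^2$. By convexity, $\E e^Z\le e$. By Jensen's inequality and the symmetry of $w$,
\[
\E\exp(\ip\zeta v/B)\le\E\cosh(\ip wv/B).
\]
If $Z\le\Lambda$, then $|\ip wv|/B\le|\ip dv|\le1$, so the hyperbolic cosine is at most $1+0.6\ip dv^2$. If $Z>\Lambda$, it is at most $e^{Z/(2\Lambda)}\le e^{Z-\Lambda+1/2}$. Hence
\[
\E\exp(\ip\zeta v/B)\le1+0.6q+e^{3/2-\Lambda}\le e^{0.6q+1/T}.
\]
Since $e^{-x}\le1-0.6x$ on $[0,1]$, we also have $\E\exp(-\ip dv^2)\le e^{-0.6q}$. Multiply the two bounds, using the independence of $\zeta$ and $d$.
\end{proof}

Until the end of the proof of Theorem \ref{main}, we choose units of length and of function value so that
\[
R=1,\qquad\eps=600.
\]
In the analysis we also subtract a constant from $h$ so that $F(x_*)=0$; the method is unaffected. With $\ell$ from \eqref{ell}, put $T=\lceil\ell^2\ln\ell\rceil$. Then $T\ge96$ and $\ln(2+L)\le\ell\le\sqrt T$. We assume
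\begin{equation}\label{deltacond}
\delta\le\min\left\{\frac1{100T^{12}},\frac1{3C_0}\right\}
\end{equation}
and set
\begin{gather*}
\Delta=2T^2,\qquad\tau=\max\left\{50T^{12}\delta,\frac1{2+\sqrt L}\right\},\qquad\theta=\frac\tau\Delta,\qquad K=\left\lceil\frac\Delta\tau+\frac{L\tau}T\right\rceil,\\
m=\left\lceil\frac{\sigma^2}{KT}\right\rceil,\qquad\eta=T^{-7/2},\qquad G=25T^6,\qquad\rho=\frac{\theta}{2T^2G}=\frac\tau{100T^{10}}.
\end{gather*}
These choices give $\tau+\theta\le1$ and
\begin{equation}\label{dr}
\delta/\rho\le2T^{-2}\le\eta\Delta/8.
\end{equation}

The method keeps a growing list of \emph{anchors} $p_0,\dots,p_J\in Q$, meant to satisfy $F(p_j)\le\Delta$. The list determines
\[
a_j=p_j-p_0,\qquad\Pi=\Big(I+T\sum_{j=1}^Ja_ja_j^\top\Big)^{-1}.
\]
For $\norm v\le1$, let $\Rough(v)$ be the output of a fresh run of the method of Statement \ref{sigm} on $F(x)-T^2\ip vx$, with accuracy $T^{3/2}$ and $\Omega=\ell+\ln(9T^2)$. The linear term is treated as part of $h$. A run \emph{succeeds} if it attains this accuracy.

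Each step has three parts. Part A builds an affine lower model of $f$ from points at which slopes along the $a_j$ can be measured. Part B uses these slopes to correct a noisy estimate of the gradient of the model. Part C adds anchors in response to the observed noise.

\begin{mdframed}
\begin{center}\bf Similar triangles method with anchor points\end{center}

\noindent\textbf{Input:} $\eps$, $\beta$, $\delta$, $L$, $\sigma$, $R$.

\medskip\noindent\textbf{Step 0.} Set $p_0=z_0=c_0:=\Rough(0)$ and $J:=0$.

\medskip\noindent\textbf{Step $t=1,\dots,T$.} Let $\Pi_t$ be the current $\Pi$.

\medskip\noindent\textbf{A.} Set $x_0:=p_0$ and $u_0:=c_{t-1}$. For $i=1,\dots,K$, draw $w$ uniformly from $\{1,\dots,G-1\}^J$ and compute
\begin{gather*}
q_i:=p_0+\frac1{2T^2G}\sum_{j=1}^Jw_ja_j,\qquad y_i:=(1-\tau-\theta)x_{i-1}+\tau u_{i-1}+\theta q_i,\\
D_j^\pm:=\pm\frac{f_\delta(y_i\pm\rho a_j)-f_\delta(y_i)}\rho-f_\delta(p_j)+f_\delta(p_0).
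\end{gather*}
Redraw $w$ until
\begin{equation}\label{test}
|D_j^+-D_j^-|\le\eta(\Delta+|D_j^+|)\quad\text{for all }j=1,\dots,J.
\end{equation}
Then let $g_i$ be the average of $m$ fresh stochastic gradients at $y_i$, and set
\begin{gather*}
u_i:=\argmin_{x\in Q}\Big\{\sum_{k=1}^i\ip{g_k}x+i\,h(x)+(K+i)T\norm{x-c_{t-1}}^2\Big\},\\
x_i:=(1-\tau-\theta)x_{i-1}+\tau u_i+\theta q_i.
\end{gather*}
After the loop set $z_t:=\frac1K\sum_{i=0}^{K-1}x_i$.

\medskip\noindent\textbf{B.} Form three independent vectors $\tilde g,\tilde g',\tilde g''$. Each is an average of $Km$ fresh stochastic gradients, $m$ at every $y_i$. Set
\begin{gather*}
r_j:=\frac1K\sum_{i=1}^K\frac{f_\delta(y_i+\rho a_j)-f_\delta(y_i)}\rho,\qquad\hat g_t:=\Pi_t\Big(\tilde g+T\sum_{j=1}^Jr_ja_j\Big),\\
c_t:=\argmin_{x\in Q}\left\{\ip{\hat g_t}x+h(x)+4T\norm{x-c_{t-1}}^2\right\}.
\end{gather*}

\noindent\textbf{C.} Append $z_t$ to the anchors. Let $d_t$ be the unit vector along $\tilde g'-\tilde g''$, or $0$ if they coincide. Then repeat the following, always with the current $\Pi$: compute $p^\pm:=\Rough(\pm\Pi d_t)$; if
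\[
|\ip{\Pi d_t}{p-p_0}|>T^{-1/2}
\]
for some $p\in\{p^+,p^-\}$, append one such $p$ to the anchors; otherwise end the step.

\medskip\noindent\textbf{Output:} $\bar z:=\frac1T\sum_{t=1}^Tz_t$.
\end{mdframed}

Let $\Pi_{T+1}$ be the final matrix, and put $v_t=\Pi_t(x_*-z_{t-1})$. This is the direction along which the noise of step $t$ will matter. The next lemma improves the trivial bound $T$ on $\sum_t\ip{d_t}{v_t}^2$ to a constant.

\begin{lemma}\label{anchors}
We always have $J\le2T^2$, and $\Rough$ is run at most $3T^2$ times. If all these runs succeed, then their outputs satisfy $F(p)\le\Delta$, and
\[
\sum_{t=1}^T\ip{d_t}{v_t}^2\le18.
\]
\end{lemma}

\begin{proof}
We have $0\prec\Pi\preceq I$, and $\Pi$ decreases as anchors are added. Suppose the loop of Part C appends $p$, and put $a=p-p_0$. By the Sherman--Morrison formula, $\ip{d_t}{\Pi d_t}$ drops by
\[
\frac{T\ip{\Pi d_t}a^2}{1+T\ip a{\Pi a}}>\frac1{1+T}.
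\]
So the loop appends at most $T$ points in each step. Thus $J\le T(T+1)\le2T^2$, and the number of runs is at most $1+2T(T+1)\le3T^2$.

A successful run $p=\Rough(v)$ satisfies
\[
0\le F(p)\le T^2\ip v{p-x_*}+T^{3/2}.
\]
Hence $F(p)\le\Delta$ and $\ip v{x_*-p}\le T^{-1/2}$. Put $a_*=x_*-p_0$. Applying this to the last two runs of step $t$ and using the stopping rule, we get
\[
|\ip{d_t}{\Pi_{t+1}a_*}|\le2T^{-1/2}.
\]
Next, $z_{t-1}$ is an anchor at the start of step $t$. For $a=z_{t-1}-p_0$ this gives $\Pi_t\preceq(I+Taa^\top)^{-1}$, so $\norm{\Pi_ta}^2\le\ip a{\Pi_ta}\le1/T$. Finally, $0\preceq\Pi_t-\Pi_{t+1}\preceq I$ implies
\[
\sum_t\norm{(\Pi_t-\Pi_{t+1})a_*}^2\le\sum_t\ip{a_*}{(\Pi_t-\Pi_{t+1})a_*}\le1.
\]
Since $v_t=\Pi_{t+1}a_*+(\Pi_t-\Pi_{t+1})a_*-\Pi_t(z_{t-1}-p_0)$, the sum in the lemma is at most $3(4+1+1)$.
\end{proof}

Because $J\le2T^2$, the point $q_i$ is a convex combination of anchors for every $w\in\{0,\dots,G\}^J$. Changing $w_j$ by $\pm1$ moves $y_i$ by $\pm\rho a_j$. Hence all requests lie in $Q$.

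The lower model built in step $t$ is $l^t=\frac1K\sum_{i=1}^Kl_{y_i}$. It is affine, and $l^t\le f$ on $Q$. We now show that its measured slopes have errors proportional to its gaps at the anchors. These gaps will turn out to be $O(\Delta)$, however large $L$ is.

\begin{lemma}\label{probe}
Conditionally on the past, each draw of $w$ passes the test \eqref{test} with probability at least $1/2$. In Part B of step $t$, for every $j$,
\begin{equation}\label{slope}
|r_j-\ip{\nabla l^t}{a_j}|\le2\eta\left(2\Delta+(f-l^t)(p_j)+(f-l^t)(p_0)\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. For $y\in Q$ put $D(y)=\ip{\nabla f_\delta(y)}{a_j}-f_\delta(p_j)+f_\delta(p_0)$. Since $\ip{\nabla f_\delta(y)}{a_j}=l_y(p_j)-l_y(p_0)$, inequality \eqref{model} gives
\begin{equation}\label{Dbound}
|D(y)|\le(f-l_y)(p_j)+(f-l_y)(p_0)+\delta\le L+3\delta.
\end{equation}
The left half of \eqref{model} at $x=y_i\pm\rho a_j$ gives $D_j^--\delta/\rho\le D(y_i)\le D_j^++\delta/\rho$. So at an accepted point
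\[
|D_j^+-D(y_i)|\le\eta\left(\Delta+|D(y_i)|+|D_j^+-D(y_i)|\right)+\delta/\rho.
\]
Using $\eta\le1/2$, \eqref{dr} and \eqref{Dbound}, we obtain
\[
|D_j^+-D(y_i)|\le2\eta\left(2\Delta+(f-l_{y_i})(p_j)+(f-l_{y_i})(p_0)\right).
\]
Averaging over $i$ proves \eqref{slope}.

For the first claim, fix all coordinates of $w$ except $w_j$. Let $y^{(k)}$ be the point corresponding to $w_j=k$, and put
\[
\mu_k=\frac{f(y^{(k+1)})-f(y^{(k)})}\rho-f_\delta(p_j)+f_\delta(p_0),\qquad k=0,\dots,G-1.
\]
By convexity, $\mu_k$ is nondecreasing. By \eqref{model}, $D(y^{(k)})-\delta/\rho\le\mu_k\le D(y^{(k+1)})+\delta/\rho$, so $|\mu_k|\le L+\Delta$. When $w_j=k$, the numbers $D_j^+$ and $D_j^-$ are within $\delta/\rho$ of $\mu_k$ and $\mu_{k-1}$ respectively. If the $j$-th test fails there, then by \eqref{dr}
\[
\mu_k-\mu_{k-1}>\eta(\Delta+|\mu_k|)-3\delta/\rho\ge\frac\eta2(\Delta+|\mu_k|).
\]
In that case the integral of $1/(\Delta+|x|)$ over $[\mu_{k-1},\mu_k]$ is at least $\frac{\eta/2}{1+\eta/2}\ge\eta/3$. Its integral over $[-L-\Delta,L+\Delta]$ is at most $2\ln(2+L)\le2\sqrt T$. Hence the $j$-th test fails for at most $6\sqrt T/\eta=6T^4$ values of $k$. By a union bound over $j$, a draw is rejected with probability at most $12T^6/(G-1)\le1/2$.
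\end{proof}

The next lemma analyses Part A. It holds for any choice of the $q_i$ in the convex hull of the anchors, so the redrawing causes no bias.

\begin{lemma}\label{inner}
There is a random variable $Y_t\ge0$, determined by the end of Part A of step $t$, with $\E[e^{Y_t/70}\mid\text{steps }0,\dots,t-1]\le e$ and the following property. If all anchors at the start of step $t$ satisfy $F(p_j)\le\Delta$, then for all $x\in Q$
\begin{equation}\label{innerineq}
F(z_t)+\frac T4\norm{z_t-c_{t-1}}^2\le l^t(x)+h(x)+3T\norm{x-c_{t-1}}^2+4+Y_t.
\end{equation}
\end{lemma}

\begin{proof}
Recall that $u_0=c_{t-1}$. Put $e_i=g_i-\nabla f_\delta(y_i)$ and $\bar e=\frac1K\sum_ie_i$, and define
\[
Y_t=\frac{\norm{\bar e}^2}{4T}+\frac1K\sum_{i=1}^K\frac{\norm{e_i}^2}{2KT}+\max\{W,0\},\qquad
W=\frac1K\sum_{i=1}^K\Big(\ip{e_i}{u_0-u_{i-1}}-\frac T2\norm{u_{i-1}-u_0}^2\Big).
\]
By Statement \ref{conc} and the choice of $m$, each $e_i$ is conditionally $5\sqrt{KT}$-light, and $\bar e$ is $5\sqrt T$-light. The second part of that statement, applied successively in $i$, gives $\E e^{W/50}\le1$. So the three terms of $Y_t$, divided by $25/4$, $25/2$ and $50$ respectively, have exponential moments at most $e$. By convexity, $\E e^{Y_t/70}\le e$. All expectations here are conditional on the earlier steps.

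We turn to \eqref{innerineq}. We have $x_i-y_i=\tau(u_i-u_{i-1})$ and $F(q_i)\le\Delta$. The function $l_{y_i}+h$ is convex and at most $F$, and $F\ge0$. Therefore \eqref{model} gives
\[
F(x_i)\le(1-\tau)F(x_{i-1})+\tau(l_{y_i}+h)(u_i)+\theta\Delta+\frac{L\tau^2}2\norm{u_i-u_{i-1}}^2+\delta.
\]
Sum over $i$ and divide by $\tau K$. Since $F(x_0)\le\Delta\le\tau K$, $\theta\Delta=\tau$, $\delta\le\tau$ and $L\tau\le KT$, convexity of $F$ yields
\begin{equation}\label{i1}
F(z_t)\le3+\frac1K\sum_{i=1}^K\Big((l_{y_i}+h)(u_i)+\frac{KT}2\norm{u_i-u_{i-1}}^2\Big).
\end{equation}

Now put
\[
\phi_i(x)=l_{y_i}(x)+h(x)+\ip{e_i}{x-u_0}+T\norm{x-u_0}^2,\qquad\psi_i(x)=KT\norm{x-u_0}^2+\sum_{k\le i}\phi_k(x).
\]
The point $u_i$ minimizes $\psi_i$ over $Q$. By strong convexity,
\[
\psi_i(u_i)\ge\psi_{i-1}(u_{i-1})+KT\norm{u_i-u_{i-1}}^2+\phi_i(u_i).
\]
Summing, and using $\psi_0(u_0)=0$ and $\psi_K(u_K)\le\psi_K(x)$, we get
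\begin{equation}\label{i2}
\frac1K\sum_{i=1}^K\left(\phi_i(u_i)+KT\norm{u_i-u_{i-1}}^2\right)\le(l^t+h)(x)+\ip{\bar e}{x-u_0}+2T\norm{x-u_0}^2.
\end{equation}
Combine \eqref{i1} and \eqref{i2} with the inequalities
\[
\ip{\bar e}{x-u_0}\le T\norm{x-u_0}^2+\frac{\norm{\bar e}^2}{4T},\qquad
\ip{e_i}{u_{i-1}-u_i}\le\frac{KT}2\norm{u_i-u_{i-1}}^2+\frac{\norm{e_i}^2}{2KT}
\]
and $\sum_i\norm{u_{i-1}-u_0}^2\le\sum_i\norm{u_i-u_0}^2$. The result is
\[
F(z_t)+\frac T{2K}\sum_{i=1}^K\norm{u_i-u_0}^2\le(l^t+h)(x)+3T\norm{x-u_0}^2+3+Y_t.
\]
Let $\bar u=\frac1K\sum_{i=1}^Ku_i$. Summing $x_i-x_{i-1}=\tau(u_i-x_{i-1})+\theta(q_i-x_{i-1})$ gives $\norm{\bar u-z_t}\le1/(\tau K)+\theta/\tau\le2/\Delta$. Hence
\[
\frac T4\norm{z_t-u_0}^2\le\frac T2\norm{\bar u-u_0}^2+1\le\frac T{2K}\sum_{i=1}^K\norm{u_i-u_0}^2+1,
\]
and \eqref{innerineq} follows.
\end{proof}

\begin{lemma}\label{outer}
Put $\hat e_t=\hat g_t-\nabla l^t$. If \eqref{innerineq} holds for $t=1,\dots,T$, then
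\[
\sum_{t=1}^TF(z_t)\le8T+\sum_{t=1}^TY_t+\frac3T\sum_{t=1}^T\norm{\hat e_t}^2+\sum_{t=1}^T\ip{\hat e_t}{x_*-z_{t-1}}.
\]
\end{lemma}

\begin{proof}
The problem defining $c_t$ is strongly convex, and $(l^t+h)(x_*)\le0$. Therefore
\[
(l^t+h)(c_t)+4T\norm{c_t-c_{t-1}}^2\le\ip{\hat e_t}{x_*-c_t}+4T\left(\norm{x_*-c_{t-1}}^2-\norm{x_*-c_t}^2\right).
\]
Add \eqref{innerineq} with $x=c_t$ and sum over $t$:
\begin{equation}\label{o1}
\sum_t\Big(F(z_t)+\frac T4\norm{z_t-c_{t-1}}^2+T\norm{c_t-c_{t-1}}^2\Big)\le8T+\sum_tY_t+\sum_t\ip{\hat e_t}{x_*-c_t}.
\end{equation}
Next,
\[
\ip{\hat e_t}{x_*-c_t}\le\ip{\hat e_t}{x_*-z_{t-1}}+\frac3T\norm{\hat e_t}^2+\frac T{12}\norm{z_{t-1}-c_t}^2.
\]
We have $z_0=c_0$, and for $t\ge2$ we write $z_{t-1}-c_t=(z_{t-1}-c_{t-2})+(c_{t-2}-c_{t-1})+(c_{t-1}-c_t)$. This gives
\[
\sum_t\norm{z_{t-1}-c_t}^2\le3\sum_t\norm{z_t-c_{t-1}}^2+6\sum_t\norm{c_t-c_{t-1}}^2.
\]
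After multiplication by $T/12$, the right side is absorbed by the left side of \eqref{o1}.
\end{proof}

We state the main result in the original units.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $\eps>0$ and $\beta\in(0,1)$, let $\ell$ be given by \eqref{ell}, and suppose that $\delta\le c\,\eps/\ell^{25}$. Then, with probability at least $1-\beta$, the method returns a point with
\[
F(\bar z)-F(x_*)\le\eps,
\]
and the total number $M$ of oracle calls, for values and gradients together, satisfies
\[
M\le C\,\frac{\sigma^2R^2}{\eps^2}+C\,\ell^{29}\left(1+\sqrt{\frac{LR^2}\eps}+\frac{LR^2\delta}{\eps^2}\right).
\]
\end{theorem}

Stopping the method when this budget is exhausted makes the bound on $M$ deterministic.

\begin{proof}
We work in the units $R=1$, $\eps=600$. Since $T^{12}=O(\ell^{25})$, condition \eqref{deltacond} holds when $c$ is small enough.

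\emph{The good event.} Let $\zeta_t=\tilde g-\nabla l^t$ be the sampling error in Part B of step $t$. Condition on everything before that part. Then $v_t$ is fixed, $\norm{v_t}\le1$, and the errors of $\tilde g,\tilde g',\tilde g''$ are independent, identically distributed and $5\sqrt T$-light. So Lemma \ref{onestep} applies with $B=10\sqrt{T(2+\ln T)}$. Each of the following fails with probability at most $e^{-\ell}$:
\begin{enumerate}
\item[(i)] all runs of $\Rough$ succeed;
\item[(ii)] $\sum_tY_t\le70(T+\ell)\le140T$;
\item[(iii)] $\sum_t\norm{\zeta_t}^2\le25T(T+\ell)\le50T^2$;
\item[(iv)] $\sum_t\ip{\zeta_t}{v_t}\le B\big(\sum_t\ip{d_t}{v_t}^2+1+\ell\big)$;
\item[(v)] $w$ is drawn at most $6KT$ times in total.
\end{enumerate}
Item (i) follows from a union bound over at most $3T^2$ runs. For (ii)--(iv), multiply the conditional exponential moments and apply Markov's inequality. For (v), Lemma \ref{probe} shows that the number $X$ of draws needed for one acceptance has conditional moment $\E(4/3)^X\le2$. So (v) fails with probability at most $(2(3/4)^6)^{KT}\le e^{-KT}\le e^{-\ell}$. Since $5e^{-\ell}\le\beta$, we may assume that (i)--(v) all hold.

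\emph{The anchors have small values.} We show by induction that every anchor satisfies $F\le\Delta$. For outputs of $\Rough$ this is Lemma \ref{anchors}. If it holds at the start of step $t$, then \eqref{innerineq} holds for that step. Taking $x=x_*$ gives
\[
F(z_t)\le3T+4+Y_t\le147T\le\Delta,
\]
which completes the induction. Thus \eqref{innerineq} holds for all $t$.

\emph{The measured slopes are accurate.} The left side of \eqref{innerineq} is nonnegative, so $(l^t+h)(x)\ge-\Delta$ on all of $Q$. For every anchor $p$, therefore,
\[
(f-l^t)(p)=F(p)-(l^t+h)(p)\le2\Delta.
\]
By \eqref{slope}, the errors $\omega_j=r_j-\ip{\nabla l^t}{a_j}$ satisfy $|\omega_j|\le12\eta\Delta=24T^{-3/2}$. Let $A$ be the matrix whose columns are the $a_j$ at the start of step $t$, so that $\Pi_t=(I+TAA^\top)^{-1}$. The definition of $\hat g_t$ gives
\[
\hat e_t=\Pi_t\zeta_t+b_t,\qquad b_t=T\Pi_tA\omega.
\]
Each singular value of $T\Pi_tA$ has the form $T\lambda/(1+T\lambda^2)\le\sqrt T/2$. Hence
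\[
\norm{b_t}\le\frac{\sqrt T}2\cdot\sqrt{2T^2}\cdot24T^{-3/2}\le17.
\]

\emph{Accuracy.} By (iii) and $T\ge96$,
\[
\frac3T\sum_t\norm{\hat e_t}^2\le\frac6T\left(50T^2+289T\right)\le319T.
\]
For $\ell\ge7$ we have $19+\ell\le4\ell$ and $2+\ln T\le4\ln\ell$. So (iv) and Lemma \ref{anchors} give
\[
\sum_t\ip{\hat e_t}{x_*-z_{t-1}}\le\sum_t\ip{\zeta_t}{v_t}+17T\le B(19+\ell)+17T\le97T.
\]
By convexity and Lemma \ref{outer}, $F(\bar z)\le8+140+319+97<600$.

\emph{Number of calls.} We have $K=O(T^{11}N_\delta)$. Parts A and B use $4TKm\le4\sigma^2+4TK$ stochastic gradients. A draw of $w$ needs at most $2J+1$ values, and each anchor is evaluated once. By (v), this makes $O(KT^3)$ values. By \eqref{roughcost}, the runs of $\Rough$ together cost
\[
3T^2\cdot O\left(N_\delta+\ell^2\sigma^2/T^3\right)=O\left(T^2N_\delta+\sigma^2\right).
\]
Thus $M=O(\sigma^2+T^{14}N_\delta)$. It remains to note that $T^{14}=O(\ell^{29})$ and to restore the units.
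\end{proof}

\begin{corollary}
Suppose, as in \cite{tyurin}, that $\delta\le\eps^{3/2}/(6\sqrt{3L}R)$. There is an absolute constant $c'>0$ such that, whenever $\ell\le c'(LR^2/\eps)^{1/50}$, accuracy $\eps$ is reached with probability at least $1-\beta$ in
\[
O\left(\frac{\sigma^2R^2}{\eps^2}+\ell^{29}\sqrt{\frac{LR^2}\eps}\right)
\]
calls. In particular, for fixed $L,R,\sigma>0$ and all sufficiently small $\eps$, a total of $O(\sigma^2R^2/\eps^2)$ calls gives failure probability at most $\exp\big(-\frac{c'}2(LR^2/\eps)^{1/50}\big)$.
\end{corollary}

\begin{proof}
Take $c'=\min\{1,c^{1/25}\}$. Then $LR^2/\eps\ge1$ and $\delta/\eps\le(LR^2/\eps)^{-1/2}\le c/\ell^{25}$. So Theorem \ref{main} applies, with $N_\delta\le3\sqrt{LR^2/\eps}$. For the last claim, the stated $\beta$ satisfies the condition on $\ell$ when $\eps$ is small. The second term of the bound is then of order $\eps^{-29/50-1/2}=o(\eps^{-2})$.
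\end{proof}

We now show that the leading term is optimal, and that the restrictions on $\delta$ and on the norm cannot simply be dropped. The hard functions are linear, so the bounds hold for every $L$.

\begin{theorem}\label{lower}
Let $Q$ be the unit ball of $\R^n$, $h=0$, $\beta\le10^{-4}$ and $s=\sigma/\eps$. Suppose a randomized method makes at most $M\ge1$ calls and, for every linear $f$ and every stochastic $(\delta,L)$-oracle, returns an $\eps$-solution $\hat x\in Q$ with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] If $n\ge1024(M+1)$, then $M\ge2^{-16}s^2$, even for $\delta=0$.
\item[(b)] If $0<\delta\le\eps$ and $n=\lceil32(\eps/\delta)^2\ln(4M+4)\rceil$, then
\[
M\ln(4M+4)\ge c\,(\delta/\eps)^2s^2\ln(1/\beta).
\]
\item[(c)] Let the norm be $\ell_1$, with the noise in \eqref{tail} measured in $\ell_\infty$. If $s\ge32$ and $n\ge1024M^3\ln(2n/\beta)$, then $M\ge c\,s^2\ln(1/\beta)$, even for $\delta=0$.
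\end{enumerate}
\end{theorem}

\begin{proof}
Write $f(x)=\ip ax$. In (a) and (b) the noise is $\mathcal N(0,\sigma^2I/(4n))$. It satisfies \eqref{tail} because $(1-\frac1{2n})^{-n/2}\le\sqrt2$. We use the standard inequality $\KL(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$ in the form
\begin{equation}\label{change}
P(E)\ge\tfrac12\quad\Longrightarrow\quad P'(E)\ge\tfrac14\exp\left(-2\KL(P\|P')\right).
\end{equation}

(a) Suppose $M<2^{-16}s^2$. Take $f_\delta=f$ and $a\sim\mathcal N(0,16\eps^2I/n)$. The gradient samples do not depend on the query points, so we may reveal all $M$ of them in advance. The posterior mean $\bar a$ satisfies $\E\norm{\bar a}^2\le4M(4\eps)^4/\sigma^2\le(\eps/8)^2$. The vector $a-\bar a$ is an isotropic Gaussian, independent of the samples, with coordinate variance at most $16\eps^2/n$.

Apply Gram--Schmidt to the queries followed by $\hat x$. Given the samples and the method's randomness, each new unit vector depends only on the projections of $a-\bar a$ on the earlier ones. So these projections are independent Gaussians, and $\E\ip{a-\bar a}{\hat x}^2\le16\eps^2(M+1)/n\le(\eps/8)^2$. By Markov's inequality, $\P(|\ip a{\hat x}|\ge\eps)\le1/4$. By Chebyshev's inequality, $\P(\norm a<2\eps)\le1/4$. So the error $\ip a{\hat x}+\norm a$ exceeds $\eps$ with probability at least $1/2$, a contradiction.

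(b) For $\norm a=2\eps$, set $f_\delta(y)=-\delta/2$ if $|\ip ay|\le\delta/2$, and $f_\delta(y)=\ip ay$ otherwise. Together with $\nabla f_\delta=a$, this satisfies \eqref{model}. Let $P_a$ be the law of a run in which every value is $-\delta/2$ and the gradients have mean $a$; define $P_0$ likewise. Let $E_a$ be the event that $|\ip ay|\le\delta/2$ for all queries $y$ and for $y=\hat x$.

For $a$ uniform on the sphere of radius $2\eps$ and fixed $y\in Q$, the spherical cap bound gives
\[
\P(|\ip ay|>\delta/2)\le2\exp\left(-\frac{n\delta^2}{32\eps^2}\right)\le\frac1{2(M+1)}.
\]
Hence $P_0(E_a)\ge1/2$ for some $a$. On $E_a$, the law $P_a$ agrees with the true run on this instance, and the error is at least $2\eps-\delta/2>\eps$. So $P_a(E_a)\le\beta$. Since $\KL(P_0\|P_a)\le8Mn/s^2$, inequality \eqref{change} gives $16Mn/s^2\ge\ln\frac1{4\beta}$, which proves (b).

(c) Let $\mathbf e_j$ be the coordinate vectors. Take $f_\delta=f$ and $a=\gamma-4\eps\mathbf e_j$, where
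\[
\gamma\sim\mathcal N(0,\alpha^2I),\qquad\alpha^2=\frac{\eps^2}{32M^2\ln(2n/\beta)}.
\]
The oracle returns $\frac\sigma4Z+2M\chi\gamma$. Here $Z\in\{\pm1\}^n$ has independent coordinates and mean $-16\mathbf e_j/s$, and $\chi$ is an independent Bernoulli variable with mean $1/(2M)$. With probability at least $1-\beta$ we have $\norm\gamma_\infty\le\eps/(4M)$. In that case the noise is bounded by $\sigma$, and any output with $\hat x_j\le1/2$ has error greater than $\eps$.

Let $P_j$ be the law of the run, averaged over $\gamma$, given that $\chi=0$ in all $M$ calls. This condition is independent of $\gamma$ and has probability at least $1/2$. Therefore $P_j(\hat x_j\le1/2)\le3\beta$. Define $P_0$ in the same way with $a=\gamma$ and $\E Z=0$. Let $o_1,o_2,\dots$ be the Euclidean Gram--Schmidt vectors of the queries. By the chain rule,
\[
\KL(P_0\|P_j)\le\frac{256M}{s^2}+\frac{8\eps^2}{\alpha^2}\,\E_0\sum_k\ip{o_k}{\mathbf e_j}^2.
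\]
The last term, summed over $j$, is at most $256M^3\ln(2n/\beta)\le n/4$. Also, at most one index $j$ has $P_0(\hat x_j>1/2)>1/2$. So for some $j$ the last term is at most $1$ and $P_0(\hat x_j\le1/2)\ge1/2$. By \eqref{change}, $3\beta\ge\frac14\exp(-512M/s^2-2)$, which proves (c).
\end{proof}

By (b), a dimension-free bound $M=O(s^2)$ for large $s$ forces $\delta=O\big(\eps\sqrt{\ln s/\ln(1/\beta)}\big)$. So the admissible ratio $\delta/\eps$ must decay as a power of $\ln(1/\beta)$, as it does in Theorem \ref{main}. In (c) the dimension can be taken polynomial in $M$ and $\ln(1/\beta)$. Hence \eqref{new} fails for the $\ell_1$-norm even if factors polynomial in $\ln n$ are allowed.

\begin{remark}
Part of the gain remains when $\beta$ is too small for Theorem \ref{main}. Let $14+2\ln(1+LR^2/\eps)\le k\le(c\eps/\delta)^{1/25}$. A run with $\ell=k$ fails with probability at most $e^{-k/2}$. Make $\lceil2\ln(1/\beta)/k\rceil$ independent runs and keep the output with the least $f_\delta+h$. For any $\beta$, this gives accuracy $\eps+\delta$ with probability at least $1-\beta$ in
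\[
O\left(\Big(1+\frac{\ln(1/\beta)}k\Big)\Big(\frac{\sigma^2R^2}{\eps^2}+k^{29}N_\delta\Big)\right)
\]
calls.
\end{remark}

\section{Conclusion}

In the Euclidean case, the inexact values supplied by a stochastic $(\delta,L)$-oracle suffice to remove the confidence level from the leading term of the complexity. The resulting term $\sigma^2R^2/\eps^2$ is optimal, and the admissible $\delta$ is within a polylogarithmic factor of $\eps$.

The improvement is asymptotic. The exponents $25$ and $29$ are large and have not been optimized, and the best exponent in the condition on $\delta$ remains open. The method also uses $L$ in its step sizes, and it takes more sequential steps than the method of \cite{tyurin}, by a power of $\ell$. It would be interesting to obtain the same leading term in $O(\sqrt{LR^2/\eps})$ sequential steps, and to treat the $\ell_p$-norms with $1<p<2$.

\end{document}
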